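# A Short Proof of the Generalization Bound for Importance Sampling-based Shift Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial domain adaptation (PDA) transfers a classifier to a target domain that contains only some of the source classes. The importance sampling-based shift correction (IS²C) method of Guo et al. trains on a sampling domain built by mixing source samples of the same class, and its main theorem bounds the error gap between the sampling and target domains. In this work, we derive that theorem from one identity and three one-line estimates, without any auxiliary lemma or cited result. The argument also yields a stronger bound. The label shift term is halved, and for $K$ classes and mix-ratio $\theta$, the factor $(K-1)\sqrt{\theta(1-\theta)}$ in the mixing term becomes $\min\{\theta,1-\theta\}$. One-dimensional examples show that all three resulting coefficients are optimal.

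**Index Terms.** Partial domain adaptation, generalization error analysis, label shift, conditional shift, mixup.

## I. Introduction

Labeled data are often available only in a domain different from the one where a classifier will be used. Domain adaptation theory [2] asks how much the error can change between the two. In partial domain adaptation (PDA) [3], some source classes are absent from the target, so a bound must allow for label shift and may compare conditional distributions only on the shared classes.

For this setting, Guo et al. [1] introduce importance sampling-based shift correction (IS²C). It generates a training example by drawing a label and then taking a convex combination of two source samples with that label. Their main result [1, Theorem 1] bounds the gap between the errors on this sampling domain and on the target domain by three terms, which account for label shift, conditional shift and mixing.

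We prove this result using two observations. First, the error on class $j$ is one minus the mean of the $j$-th model output, so the effect of mixing can be read from a single scalar function. Second, a mixed sample can be compared directly with the nearer of its two parents, which is itself a source sample. This gives two contributions.

1. A self-contained proof of [1, Theorem 1] is given in a few lines. It uses only the triangle inequality and the Lipschitz hypothesis, and the two mixed samples need not be independent.
2. The same lines give a bound with optimal coefficients, in which the mixing term has no factor depending on the number of classes.

Section II discusses earlier arguments. Section III states the results, Section IV proves the main theorem, and Section V concludes.

## II. Related Work

Bounds of the present form originate with Tachet des Combes et al. [4, Theorem 3.1], who control the source-target error gap by a balanced error rate and a conditional error gap. As we recall it, their proof first establishes a weighted inequality for each off-diagonal entry of the joint distribution of predicted and true labels, and then sums over the entries. Guo et al. [1] adapt the two quantities to PDA and add the mixing term. Ren et al. [5] give a related decomposition for heterogeneous label spaces.

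The closest argument we know is that of Yeom et al. [6, Theorem 3.2] for domain generalization. They write the risk as an average of class-wise risks, insert a hybrid of one domain's label distribution and the other's class-wise risks, and bound the conditional part by Kantorovich-Rubinstein duality. Their bound involves Wasserstein distances and has no mixing term. We use the same standard hybrid, together with the classical device of centering a bounded function before comparing its means under two distributions. Mixing samples is due to Zhang et al. [7], and the use of symmetry to regard a mixed sample as a perturbation of its nearer parent appears in Carratino et al. [8].

We do not claim these devices as new. Our contribution is to show that they give the whole theorem of [1] directly, and with optimal coefficients. The only earlier proof of that theorem known to us is in the supplement to [1], which is not part of the arXiv version and which we have not seen. Our comparison of proof methods is therefore with [4] and [6], while our comparison with [1] concerns its statement.

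## III. IS²C: Theoretical Analysis

Let $\mathcal X\subset\mathbb R^d$ carry a norm $\|\cdot\|$, and let $\mathcal Y=[K]$ with $K\ge2$. The source and target distributions of $(X,Y)$ are $P_s$ and $P_t$. Every class has positive source probability, while target class probabilities may vanish. A model $f=h\circ g$ maps $\mathcal X$ to probability vectors in $\mathbb R^K$, and its prediction $\hat Y$ satisfies $p(\hat Y=i\mid X,Y)=f_i(X)$. Its error on a domain $P_a$ is $\varepsilon_a=p_a(\hat Y\ne Y)$.

We call $f$ *$\ell$-Lipschitz* if
$$|f_i(x)-f_i(x')|\le \ell\|x-x'\|\qquad\text{for all } i\in[K],\ x,x'\in\mathcal X .$$
The output norm is not specified in [1]. Our condition follows from $\ell$-Lipschitz continuity in any $L_q$ output norm, $1\le q\le\infty$, so it covers all these readings.

### A. The Sampling Domain

**Definition 1 (Sampling Domain [1]).** Fix $\theta\in[0,1]$ and any label distribution $P_c(Y)$. For every $j\in[K]$, let $X_1,X_2\sim P_s(X|Y=j)$, and let $P_c(X|Y=j)$ be the law of $\theta X_1+(1-\theta)X_2$.

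The joint law of $(X_1,X_2)$ is arbitrary. The mixed samples are understood to lie in $\mathcal X$, so that the model is defined on them. As in [1], the conditional distribution is prescribed for every class, including those with $p_c(Y=j)=0$.

### B. Generalization Error Analysis

The bound is expressed through two quantities, which [1] adapts from [4].

**Definition 2 (Balanced Prediction Error).**
$$\Delta_{\rm BE}:=\max_{j\in[K]}\,p_c(\hat Y\ne j\mid Y=j).$$

**Definition 3 (Conditional Error Gap).** Let $\mathcal S=\{j:p_t(Y=j)>0\}$ be the set of shared classes. Then
$$\Delta_{\rm CE}:=\sum_{j\in\mathcal S}p_t(Y=j)\,\mathbb D_j,\qquad 
\mathbb D_j:=\max_{i\ne j}\big|p_s(\hat Y=i\mid Y=j)-p_t(\hat Y=i\mid Y=j)\big|.$$

In [1] these are written $\Delta_{\rm BE}(P_c)(\hat Y\|Y)$ and $\Delta_{\rm CE}(\hat Y)$. We also put
$$C_s:=\max_{j\in[K]}\mathbb E_{P_s(X|Y=j)}\|X\|,\qquad m:=\min\{\theta,1-\theta\},$$
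with the convention $0\cdot\infty=0$ if $C_s$ is infinite.

**Theorem 1.** Let $P_c$ be a sampling domain with mix-ratio $\theta\in[0,1]$. If $f=h\circ g$ is $\ell$-Lipschitz, then
$$|\varepsilon_t-\varepsilon_c|\le \tfrac12\|P_c(Y)-P_t(Y)\|_1\,\Delta_{\rm BE}+(K-1)\Delta_{\rm CE}+2m\,\ell C_s. \tag{1}$$
In particular,
$$|\varepsilon_t-\varepsilon_c|\le \|P_c(Y)-P_t(Y)\|_1\,\Delta_{\rm BE}+(K-1)\Delta_{\rm CE}+2\ell(K-1)\sqrt{\theta(1-\theta)}\,C_s. \tag{2}$$

Inequality (2) is exactly [1, Theorem 1]. The first term of (1), which measures label shift, is half of its counterpart in (2). The second term, which measures conditional shift on the shared classes, is unchanged. The third term is the cost of mixing, and it is linear in $\theta$ near zero. For example, with $K=65$ and $\theta=0.1$, the coefficient of $\ell C_s$ falls from $38.4$ to $0.2$.

The next result shows that no further improvement of the coefficients is possible. It is not needed for Theorem 1, and its proof is in the Supplementary Material below.

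**Proposition 1.** Fix $K\ge2$ and $\theta\in(0,1)$. Under the hypotheses above, none of the coefficients $\frac12$, $K-1$ and $2m$ in (1) can be decreased, even if the other two are increased. This remains true when $\mathcal S\subsetneq[K]$ and $X_1,X_2$ are independent.

## IV. IS²C: The Proof

### A. Class-wise Error Decomposition

*Proof of Theorem 1.* For $a\in\{s,t,c\}$, write $p_a^j=p_a(Y=j)$ and denote the error on class $j$ (with $j\in\mathcal S$ if $a=t$) by
$$e_a^j:=\sum_{i\ne j}p_a(\hat Y=i\mid Y=j)=1-\mathbb E_{P_a(X|Y=j)}f_j(X). \tag{3}$$
Since $\varepsilon_a=\sum_j p_a^je_a^j$ and $\sum_j(p_t^j-p_c^j)=0$,
$$\varepsilon_t-\varepsilon_c=\sum_{j=1}^K(p_t^j-p_c^j)\big(e_c^j-\tfrac12\Delta_{\rm BE}\big)+\sum_{j\in\mathcal S}p_t^j\,(e_t^j-e_s^j)+\sum_{j\in\mathcal S}p_t^j\,(e_s^j-e_c^j). \tag{4}$$
We bound the last factor in each sum.

1. Since $0\le e_c^j\le\Delta_{\rm BE}$, we have $|e_c^j-\frac12\Delta_{\rm BE}|\le\frac12\Delta_{\rm BE}$.
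2. By the first expression in (3), $|e_t^j-e_s^j|\le(K-1)\mathbb D_j$.
3. Exchanging $(X_1,\theta)$ with $(X_2,1-\theta)$ if necessary, we may assume $\theta=m$. By the second expression in (3),
$$|e_s^j-e_c^j|=\big|\mathbb E\big[f_j\big(X_2+m(X_1-X_2)\big)-f_j(X_2)\big]\big|\le m\ell\,\mathbb E\|X_1-X_2\|\le2m\,\ell C_s. \tag{5}$$

The triangle inequality in (4) now gives (1). Inequality (2) follows because $m^2\le\theta(1-\theta)$ and $K-1\ge1$. ∎

### B. Comparison and Consequences

The proof needs no inequality for individual entries of the joint distribution of $(\hat Y,Y)$. Wrong labels are treated separately only in step 2, where the definition of $\mathbb D_j$ calls for it. Treating them separately in step 3 as well would introduce an unnecessary factor $K-1$. No Wasserstein distance or duality theorem is needed either, because Definition 1 already places the mixed sample and its parent on one probability space.

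The argument also reproves the error decomposition theorem of [4]. Take $\theta=0$ and $P_c=P_s$. The last sum in (4) is then zero for every model, Lipschitz or not, so
$$|\varepsilon_t-\varepsilon_s|\le\tfrac12\|P_s(Y)-P_t(Y)\|_1\max_{j\in[K]} e_s^j+(K-1)\max_{j\in\mathcal S}\mathbb D_j .$$
When $\mathcal S=[K]$, the right-hand side is half of that in [4, Theorem 3.1].

Finally, the training algorithm of [1] draws $\theta$ at random from a beta distribution. If $\theta$ is independent of the label and of the two samples, then (5) applies conditionally on $\theta$. Hence (1) holds for the resulting sampling domain with $m$ replaced by $\mathbb E\min\{\theta,1-\theta\}$.

## V. Conclusion

In this paper, the generalization bound for IS²C is obtained from a single class-wise identity. The effect of mixing is estimated by comparing the true-class output at a mixed sample with its value at the nearer parent. This proves the theorem of [1] at full strength and gives optimal coefficients for its three terms. Smaller coefficients would require further assumptions on the model or the data, which we leave for future study.

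## Supplementary Material

*Proof of Proposition 1.* Let $\mathcal X=[0,1]$ and $u(x)=\min\{x,1-x\}$, and take
$$f_1=1-u,\qquad f_2=\dots=f_K=\frac{u}{K-1}.$$
This model is $1$-Lipschitz in the sense of Section III. Let the source labels be uniform, let $p_t(Y=1)=1$, and draw $X_1,X_2$ independently. In each case below, only one term on the right of (1) is nonzero.

*Label shift.* Let all source and target inputs equal $0$, and let $p_c(Y=2)=1$. Then $\Delta_{\rm CE}=C_s=0$. The model always predicts class 1, so $\varepsilon_t=0$ and $\varepsilon_c=\Delta_{\rm BE}=1$. Since $\|P_c(Y)-P_t(Y)\|_1=2$, the first coefficient must be at least $\frac12$.

*Conditional shift.* Let all source inputs equal $0$, let all target inputs equal $\frac12$, and let $P_c(Y)=P_t(Y)$. Then $C_s=0$, $\varepsilon_c=0$, $\varepsilon_t=\frac12$ and $\Delta_{\rm CE}=\frac1{2(K-1)}$. The second coefficient must therefore be at least $K-1$.

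*Mixing.* In every source class and in the target class, let $X=1$ with probability $\delta\in(0,1)$ and $X=0$ otherwise. Let $P_c(Y)=P_t(Y)$. Then $\Delta_{\rm CE}=0$, $\varepsilon_t=0$ and $C_s=\delta$. At the mixed sample, $u$ equals $m$ if $X_1\ne X_2$ and equals $0$ otherwise. Hence
$$\varepsilon_c=2\delta(1-\delta)m=2m(1-\delta)\,C_s .$$
Letting $\delta\to0$ shows that the third coefficient must be at least $2m$. ∎

## References

[1] C.-J. Guo, C.-X. Ren, Y.-W. Luo, X.-L. Xu, and H. Yan, "Partial domain adaptation via importance sampling-based shift correction," arXiv:2507.20191, 2025.

[2] S. Ben-David, J. Blitzer, K. Crammer *et al.*, "A theory of learning from different domains," *Machine Learning*, vol. 79, pp. 151–175, 2010.

[3] Z. Cao, L. Ma, M. Long, and J. Wang, "Partial adversarial domain adaptation," in *Proceedings of the European Conference on Computer Vision*, 2018, pp. 135–150.

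[4] R. Tachet des Combes, H. Zhao, Y.-X. Wang, and G. Gordon, "Domain adaptation with conditional distribution matching and generalized label shift," *Advances in Neural Information Processing Systems*, vol. 33, pp. 19276–19289, 2020.

[5] C.-X. Ren, C.-J. Guo, and H. Yan, "Locality-aware private class identification for domain adaptation with extreme label shift," arXiv:2605.05567, 2026.

[6] J. Yeom, K. Chae, H. Lim, Y. Oh, D. Yang, and T. Kim, "Robust domain generalization under divergent marginal and conditional distributions," arXiv:2602.02015, 2026.

[7] H. Zhang, M. Cissé, Y. N. Dauphin, and D. Lopez-Paz, "mixup: Beyond empirical risk minimization," in *International Conference on Learning Representations*, 2018.

[8] L. Carratino, M. Cissé, R. Jenatton, and J.-P. Vert, "On mixup regularization," arXiv:2006.06049, 2020.
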